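\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Telescoping Proof of Exponential Concentration for\\
Geometric-Median-of-Means in Non-Positive Curvature Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Fr\'echet mean of a heavy-tailed distribution concentrates only
polynomially. Yun and Park showed that, in spaces of non-positive curvature, a
median-of-means tournament concentrates exponentially under a second moment
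condition and an entropy condition. In this paper, we give an elementary proof
of their result. We start a walk at the population mean, move it a short way
toward each observation in turn, and add up the CN inequalities of the steps.
The sum telescopes and bounds the empirical Fr\'echet function from below at
all points simultaneously. For the squared distance, one more CN inequality,
Markov's inequality and a majority vote finish the proof. No empirical process
theory, quadruple inequality, tangent cone or empirical mean is involved. The
method covers every power $\alpha\in(1,2]$ of the distance, needs neither the
entropy conditions nor a variance inequality, and gives smaller constants.
\end{abstract}

\section{Introduction}

Let $P$ be a probability measure on a metric space $(\cM,d)$, and let
$\eta=d^\alpha$ with $\alpha\in(1,2]$. A \emph{Fr\'echet mean} of $P$ is a
minimizer $x^*$ of
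\[
F(x)=\int_\cM \eta(x,y)\,\mathrm{d}P(y).
\]
We are concerned with estimating $x^*$ from independent observations
$X_1,\dots,X_n$ with law $P$, when $\cM$ is a global \emph{non-positive
curvature} (NPC) space and all that is known about the tail of $P$ is
$\sigma_X^2:=\E\,d(x^*,X_1)^2<\infty$. Hilbert spaces, hyperbolic spaces and
spaces of phylogenetic trees are examples of NPC spaces. An estimator has
\emph{exponential concentration} if its error at confidence level $1-\Delta$
grows like a power of $\log(1/\Delta)$, rather than of $1/\Delta$.

On the real line this is achieved by the median-of-means \cite{NY}, and in
Euclidean spaces by the median-of-means tournament \cite{LM}. Yun and Park
\cite{YP} carried the tournament over to NPC spaces. Their main result says
that, with probability at least $1-\Delta$, the point $x^*$ wins against every
point outside a small ball around it. It is Theorem~3 of \cite{YP} for
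$\eta=d^2$ in finite dimensions, and Theorems~4, 6 and~7 there are its versions
for infinite dimensions and for $\eta=d^\alpha$. The difficulty is that $x^*$
has to beat all distant points at once. In \cite{YP} this is handled by
symmetrization, chaining, a tail inequality for unbounded empirical processes
and a localization theorem, together with the quadruple inequality and its
power version \cite{Sch19}. Different robust estimators in metric spaces are
studied in \cite{KPB,BLOR}.

Other work has shown how to avoid chaining for the empirical Fr\'echet mean.
One approach passes to the tangent cone at $x^*$. It required a lower curvature
bound in \cite{LPRS}, which was removed in \cite{BBS} using the fact that the
cone is itself an NPC space. Another is leave-one-out stability \cite{Esc,BS}.
For $\eta=d^2$ the stability argument can be substituted for the chaining step
of \cite{YP}, and this is the shortest earlier route to their theorem that we
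know. It already dispenses with entropy, but it needs the existence of
empirical means, their Lipschitz dependence on the data, and the quadruple
inequality. Its extension to $\alpha<2$ \cite{Sch25b,Sch26} is considerably
harder, as it rests on the power quadruple inequality and on a variance
inequality whose modulus depends on the data.

In this paper, we use only the CN inequality, which defines NPC spaces, and the
fact that $x^*$ minimizes $F$. For $\eta=d^2$ and a block of $m$ observations,
let $Y_0=x^*$ and let $Y_i$ lie a fraction $1/m$ of the way from $Y_{i-1}$ to
$X_i$. The $m$ CN inequalities add up to
\begin{equation}\label{eq:idea}
\frac1m\sum_{i=1}^m d(x,X_i)^2+d(x,x^*)^2\;\ge\;
\Big(1-\frac1m\Big)\frac1m\sum_{i=1}^m d(Y_{i-1},X_i)^2,\qquad x\in\cM .
\end{equation}
The right hand side does not involve $x$. Its expectation is at least
$(1-1/m)\sigma_X^2$, because $Y_{i-1}$ is independent of $X_i$. This settles
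the question of uniformity. The complete proof for $\eta=d^2$ is
Appendix~\ref{app:two}.

The ingredients have precedents. The walk is a constant-step form of Sturm's
inductive mean \cite{Stu}. Its one-step estimates are of the kind used for
proximal and subgradient methods in NPC spaces \cite{Bac,GLLN}. Deriving a
probability bound from a pathwise regret inequality such as \eqref{eq:idea} is
an idea from online learning \cite{CCG,RS}. The reduction to a single block,
and the use of convexity along the geodesic from $x^*$ to a competitor, are
taken from \cite{YP}. Our contribution is to run the walk from the unknown
point $x^*$, purely as a device of proof, and to show that it replaces all the
other machinery.

Section~\ref{sec:ass} lists the assumptions, and Section~\ref{sec:emp} states
the bounds for one block. Section~\ref{sec:mom} presents the concentration
theorems, which imply the four theorems of \cite{YP} with their constants. It
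also records two places where the printed statements of \cite{YP} need
adjustment: a rounding effect for $\Delta$ near $1$, and two corollaries on the
fractional estimator. The proofs are in the Appendix.

\section{Assumptions}\label{sec:ass}

Throughout, $(\cM,d)$ is a Polish NPC space. Thus any two points are joined by
a unique geodesic $\gamma:[0,1]\to\cM$, which depends continuously on its
endpoints and satisfies the \emph{CN inequality}
\begin{equation}\label{eq:CN}
d(x,\gamma_t)^2\le(1-t)\,d(x,\gamma_0)^2+t\,d(x,\gamma_1)^2
-t(1-t)\,d(\gamma_0,\gamma_1)^2
\end{equation}
for all $x\in\cM$ and $t\in[0,1]$; see \cite[Proposition~2.3]{Stu}. We assume
that $x^*$ minimizes $F$ and that $0<\sigma_X<\infty$. When $\sigma_X=0$, all
observations equal $x^*$ and the concentration results are trivial. The
probability space is taken to be complete, so that the events below that
quantify over $x\in\cM$, being projections of Borel sets or complements of
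such, are measurable. We make no other assumption.

\section{Empirical Fr\'echet functions}\label{sec:emp}

In this section, we consider one block $X_1,\dots,X_m$ and write
$F_m(x)=m^{-1}\sum_{i=1}^m\eta(x,X_i)$. The first proposition limits how far
$F_m$ can fall below its value at $x^*$.

\begin{proposition}\label{prop:walk2}
Let $\eta=d^2$. There is a random variable $W\ge0$ with
$\E W\le\sigma_X^2/m$ such that
\[
F_m(x^*)-F_m(x)\le W+d(x,x^*)^2\qquad\text{for all }x\in\cM .
\]
\end{proposition}

For other powers we leave the step size of the walk as a free parameter.

\begin{proposition}\label{prop:walk}
Let $\eta=d^\alpha$, and let the metric be scaled so that $F(x^*)\le1$. For
each $t\in(0,1]$ there is a random variable $W_t\ge0$ with $\E W_t\le t$ such
that
\[
F_m(x^*)-F_m(x)\le W_t+\frac{\alpha^2}{4tm}\,d(x,x^*)^2
\qquad\text{for all }x\in\cM .
\]
\end{proposition}

On the other hand, if a distant point does as well as $x^*$, then $F_m$ must
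fall quickly on the way to it. For $\eta=d^2$ this is immediate from
\eqref{eq:CN}. The general form is the following deterministic statement.

\begin{proposition}\label{prop:descent}
Let $\eta=d^\alpha$, $\rho\in(0,1]$ and $T=F_m(x^*)^{1/\alpha}$. Suppose that
$x\ne x^*$ and $F_m(x)\le\rho F_m(x^*)$, and let $\gamma$ be the geodesic from
$x^*$ to $x$. Then $T>0$ and
\[
F_m(x^*)-F_m(\gamma_s)\ge\frac{\alpha-\rho}{4}\,T^{\alpha-2}\,s(1-s)\,
d(x,x^*)^2,\qquad s\in[0,1].
\]
\end{proposition}

\section{Geometric-median-of-means}\label{sec:mom}

As in \cite{YP}, let $n=mk$, split the sample into blocks $\cB_1,\dots,\cB_k$
of size $m$, and put $F_{n,j}(x)=m^{-1}\sum_{X_i\in\cB_j}\eta(x,X_i)$.

\begin{definition}[\cite{YP}]
A point $a$ \emph{defeats $b$ by fraction} $\rho>0$ if
$F_{n,j}(a)\le\rho F_{n,j}(b)$ for more than $k/2$ indices $j$. For $\rho=1$
one simply says that $a$ \emph{defeats} $b$. A
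\emph{geometric-median-of-means} $x_{MM}$ is any minimizer of
$r_x=\sup\{d(x,a): a\text{ defeats }x\}$.
\end{definition}

Given $\rho\in(0,1]$ and $R>0$, we call the block $\cB_j$ \emph{good} if
\[
F_{n,j}(x)>\rho F_{n,j}(x^*)\qquad\text{for all }x\text{ with }d(x,x^*)>R,
\]
and \emph{bad} otherwise. Let $\cE(\rho,R)$ be the event that more than $k/2$
blocks are good. On this event the conclusion of the theorems of \cite{YP}
holds:
\begin{equation}\label{eq:concl}
\begin{gathered}
\text{whenever $d(x,x^*)>R$, the point $x^*$ defeats $x$ by fraction
$1/\rho$,}\\
\text{and $x$ does not defeat $x^*$ by fraction $\rho$.}
\end{gathered}
\end{equation}

\subsection{The choice $\eta=d^2$}

\begin{theorem}\label{thm:two}
Let $\eta=d^2$ and $R=9\sigma_X\sqrt{k/n}$. Then $\cE(1,R)$ has probability at
least $1-e^{-k/2}$.
\end{theorem}

If \eqref{eq:concl} holds with $\rho=1$, then $r_{x^*}\le R$, whereas every
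$x$ with $d(x,x^*)>R$ is defeated by $x^*$ and so has $r_x>R$. No such $x$ can
minimize the defeating radius, and we obtain the following.

\begin{corollary}\label{cor:two}
Let $\eta=d^2$, $\Delta\in(0,1)$ and $k\ge2\log(1/\Delta)$. With probability
at least $1-\Delta$, every geometric-median-of-means satisfies
$d(x_{MM},x^*)\le9\sigma_X\sqrt{k/n}$.
\end{corollary}

\subsection{The choices $\eta=d^\alpha$}

\begin{theorem}\label{thm:power}
Let $\eta=d^\alpha$ with $\alpha\in(1,2]$, and let $\rho\in(0,1]$ and
$q\in(0,1/2)$. Then $\cE(\rho,R)$ has probability at least $1-e^{-2q^2k}$,
where
\begin{equation}\label{eq:R}
R=\frac{36\,\alpha\,4^{1-\alpha}}{(\alpha-\rho)\sqrt{1-2q}}\;
\sigma_X\sqrt{\frac kn}.
\end{equation}
\end{theorem}

The value $\rho=1$, which is excluded in \cite{YP} when $\alpha<2$, is allowed
here. Hence the estimator $x_{MM}$ needs no modification for these powers.
Taking $\rho=1$ and $q=1/4$, and noting that $\alpha4^{1-\alpha}\le1$, we get
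the next corollary in the same way as Corollary~\ref{cor:two}.

\begin{corollary}\label{cor:power}
Let $\eta=d^\alpha$ with $\alpha\in(1,2]$, $\Delta\in(0,1)$ and
$k\ge8\log(1/\Delta)$. With probability at least $1-\Delta$, every
geometric-median-of-means satisfies
$d(x_{MM},x^*)\le51(\alpha-1)^{-1}\sigma_X\sqrt{k/n}$.
\end{corollary}

\subsection{Consideration of constants}

We now check that Theorem~\ref{thm:power} contains Theorems~3, 4, 6 and~7 of
\cite{YP}. Their setting is as follows. Let $\Delta\in(0,1)$, $q\in(0,1/2)$
and
\[
k=\lceil\ell\rceil,\qquad \ell=\frac{\log(1/\Delta)}{2q^2}.
\]
Either $\alpha\in(1,2)$ and $\rho\in(0,1)$, or $\alpha=2$ and $\rho=1$. There
is a constant $B_\alpha>0$ with
\begin{equation}\label{eq:var}
B_\alpha\,d(x,x^*)^\alpha\le F(x)-F(x^*),\qquad x\in\cM .
\end{equation}
One puts $K_\alpha=\alpha^2\,2^{2-2\alpha}B_\alpha^{-2+2/\alpha}$ and lets
$M_{\alpha,\rho}$ be the supremum of $\delta^{1-\alpha/2}\{t(1-t)\}^{\alpha/2}$
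over all $t\in(0,1)$ and $\delta>0$ such that
\begin{equation}\label{eq:adm}
(1+\delta)^{1-\alpha/2}\big\{(1-t)^{\alpha/2}+\rho\,t^{\alpha/2}\big\}\le1 .
\end{equation}
Theorems~3 and~4 of \cite{YP} are the case $\alpha=2$, with $B_2=K_2=1$ and
$M_{2,1}=1/4$. The four theorems assert that \eqref{eq:concl} holds with
probability at least $1-\Delta$ for the radius
\[
\frac{K_\alpha^{1/2}M_{\alpha,\rho}^{-1/\alpha}\,\sigma_X}{q\sqrt{1-2q}}\times
\begin{cases}
32\sqrt2\,\big(1+12\sqrt{AD(1-2q)}\big)\,\{\log(1/\Delta)/n\}^{1/2}
 &\text{under (B1)},\\[1mm]
C_{A,1}\,\log n\,\{\log(1/\Delta)/n\}^{1/2}&\text{under (B2), }\zeta=1,\\[1mm]
C_{A,\zeta}\,\{\log(1/\Delta)/n\}^{1/(2\zeta)}&\text{under (B2), }\zeta>1 .
\end{cases}
\]
Here (B1) and (B2) are entropy conditions with parameters $(A,D)$ and
$(A,\zeta)$, whose form we do not need. The constant $C_{A,\zeta}$ is chosen
in the proof of Theorem~2 of \cite{YP} to absorb, among other terms,
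$32\sqrt{2/(n\Delta)}$ for all $n$ and $\Delta$. Thus
$C_{A,\zeta}\ge32\sqrt2$ for $\zeta>1$, and $C_{A,1}\log n\ge32\sqrt2$, where
$n\ge2$ is understood. Since also $\log(1/\Delta)\le k\le n$, each of the radii
above is at least
\[
R_0(\ell)=\frac{64\,K_\alpha^{1/2}M_{\alpha,\rho}^{-1/\alpha}}{\sqrt{1-2q}}\;
\sigma_X\sqrt{\frac{\ell}{n}} .
\]

\begin{corollary}[Theorems 3, 4, 6 and 7 of \cite{YP}]\label{cor:YP}
In the setting just described, and without any entropy condition,
\eqref{eq:concl} holds with probability at least $1-\Delta$ for
$R=R_0(\max\{\ell,1/3\})$.
\end{corollary}

\begin{remark}
The maximum equals $\ell$ for every $q$ as soon as
$\Delta\le e^{-1/6}\approx0.846$. The proofs in \cite{YP} identify $k$ with
$\ell$, and what they establish is the bound with $k$ in place of $\ell$.
Corollary~\ref{cor:YP} gives that bound for every $\Delta$. Some lower cutoff
on $\ell$ is necessary. Indeed, let $P$ be uniform on $\{-1,1\}\subset\R$,
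$\alpha=2$, $k=1$ and $n$ odd. Twice the sample mean always defeats $x^*=0$
and lies at distance at least $2/n$ from it, while the printed radii tend to
$0$ as $\Delta\to1$.
\end{remark}

\begin{remark}
For $\rho<1$, Corollaries~3 and~4 of \cite{YP} transfer the bound to a
minimizer of the radius
$r_{\rho,x}=\sup\{d(x,a):a\text{ defeats $x$ by fraction }\rho\}$, which is
set to $0$ if there is no such $a$. We do not claim this, since it fails for
some minimizers. Let $P$ be uniform on $\{-1,0,1\}\subset\R$, so that $x^*=0$
and \eqref{eq:var} holds with $B_\alpha=1/3$. Fix $x_0\in(0,1)$ with
$\rho F(x_0)<F(0)$. For fixed $k$ and $n\to\infty$, each $F_{n,j}$ converges
in probability to $F$ uniformly on $[-1,1]$, where it attains its minimum. With
probability tending to one, no point defeats $x_0$ by fraction $\rho$, and
then $x_0$ minimizes $r_{\rho,x}$. Corollary~\ref{cor:power} supplies an
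exponentially concentrated estimator for these values of $\alpha$.
\end{remark}

\section{Concluding remarks}

The walk reduces a statement about all points of $\cM$ to Markov's inequality
for one nonnegative random variable, which is why neither the dimension nor a
lower curvature bound appears. In particular, the factor $\log n$ and the
slower rates $n^{-1/(2\zeta)}$ in the infinite-dimensional results of
\cite{YP} are not intrinsic to the estimator. Like those of \cite{YP}, our
radii multiply $\log(1/\Delta)$ by the total variance $\sigma_X^2$, so they do
not recover the finer Euclidean bound of \cite{LM}. As the walk starts at the
unknown $x^*$, it also gives no algorithm for computing $x_{MM}$.

\appendix
\section{Proofs}

Two elementary facts are used in both cases. First, if each block is bad with
probability at most $p\le1/2$, then by independence
\begin{equation}\label{eq:vote}
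1-\PP\big(\cE(\rho,R)\big)\le\sum_{i\ge k/2}\binom ki p^i(1-p)^{k-i}
\le\{4p(1-p)\}^{k/2}.
\end{equation}
The right hand side is at most $e^{-2q^2k}$ for $p=1/2-q$, and it equals
$0.6^k\le e^{-k/2}$ for $p=1/10$.

Second, suppose that $Y_0=x^*$ and that $Y_i$ is a point of the geodesic from
$Y_{i-1}$ to $X_i$, chosen as a measurable function of these two points. Put
$a_i=d(Y_{i-1},X_i)$. Since $Y_{i-1}$ is independent of $X_i$ and $x^*$
minimizes $F$,
\begin{equation}\label{eq:fresh}
\E\,a_i^\alpha=\E\,F(Y_{i-1})\ge F(x^*).
\end{equation}
These expectations are finite, because \eqref{eq:CN} gives
$d(x^*,Y_i)\le\max_{l\le i}d(x^*,X_l)$.

\subsection{Proofs for $\eta=d^2$}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:walk2}]
Let $Y_i$ lie a fraction $1/m$ of the way from $Y_{i-1}$ to $X_i$. By
\eqref{eq:CN}, for every $x\in\cM$,
\[
d(x,Y_i)^2-d(x,Y_{i-1})^2\le\frac1m\,d(x,X_i)^2
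-\frac1m\Big(1-\frac1m\Big)a_i^2 .
\]
Summing over $i$ gives $-d(x,x^*)^2\le F_m(x)-V$, where
$V=(1-1/m)\,m^{-1}\sum_ia_i^2$. This is the claimed inequality with
$W=F_m(x^*)-V$. The choice $x=x^*$ shows that $W\ge0$, and \eqref{eq:fresh}
gives $\E W\le\sigma_X^2-(1-1/m)\sigma_X^2=\sigma_X^2/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose that the block $X_1,\dots,X_m$ is bad, so that $F_m(x)\le F_m(x^*)$
for some $x$ with $r=d(x,x^*)>R$. Let $z$ lie a quarter of the way from $x^*$
to $x$. By \eqref{eq:CN} and Proposition~\ref{prop:walk2},
\[
\frac{3r^2}{16}\le F_m(x^*)-F_m(z)\le W+\frac{r^2}{16}.
\]
Hence $W>R^2/8$. By Markov's inequality this has probability at most
$8\sigma_X^2/(mR^2)=8/81<1/10$, and \eqref{eq:vote} completes the proof.
\end{proof}

\subsection{Proofs for $\eta=d^\alpha$}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Put $h_i=(2t/\alpha)\,a_i^{\alpha-1}$, and obtain $Y_i$ by moving the distance
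$\min\{h_i,a_i\}$ from $Y_{i-1}$ toward $X_i$. Fix $x\in\cM$ and $i$, and
write $a=a_i$, $h=h_i$, $b=d(x,X_i)$ and $c=d(x,Y_{i-1})$, so that
$c^2\ge(b-a)^2$. We claim that
\begin{equation}\label{eq:step}
d(x,Y_i)^2\le c^2+2h(b-a)+h^2 .
\end{equation}
If $h<a$, then \eqref{eq:CN} bounds the left hand side by
$c^2+(h/a)(b^2-a^2-c^2)+h^2$, and $b^2-a^2-c^2\le2a(b-a)$. If $h\ge a$, then
the left hand side is $b^2\le(b-a+h)^2\le c^2+2h(b-a)+h^2$. This proves
\eqref{eq:step}.

By convexity, $\alpha a^{\alpha-1}(b-a)\le b^\alpha-a^\alpha$. Therefore
\eqref{eq:step} yields
\[
d(x,Y_i)^2-d(x,Y_{i-1})^2\le\frac{4t}{\alpha^2}
\Big\{d(x,X_i)^\alpha-a_i^\alpha+t\,a_i^{2\alpha-2}\Big\}.
\]
Summing over $i$ gives the claimed inequality with $W_t=F_m(x^*)-V$, where
$V=m^{-1}\sum_i(a_i^\alpha-t\,a_i^{2\alpha-2})$. Again $x=x^*$ shows that
$W_t\ge0$. With $\theta=2-2/\alpha\in(0,1]$ we have
$a^{2\alpha-2}=(a^\alpha)^\theta\le1-\theta+\theta a^\alpha$. So
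\eqref{eq:fresh} and $F(x^*)\le1$ give
\[
\E V\ge(1-t\theta)F(x^*)-t(1-\theta)\ge F(x^*)-t. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Let $r=d(x,x^*)$. The triangle and Minkowski inequalities give
$0<r\le F_m(x^*)^{1/\alpha}+F_m(x)^{1/\alpha}\le2T$.

Fix $i$ and choose $v_0,v_1\in\R^2$ with $|v_0|=d(x^*,X_i)$, $|v_1|=d(x,X_i)$
and $|v_0-v_1|=r$. With $v_s=(1-s)v_0+sv_1$, inequality \eqref{eq:CN} reads
$d(\gamma_s,X_i)\le|v_s|$. The Hessian of $|v|^\alpha$ at $v\neq0$ has smallest
eigenvalue $\alpha(\alpha-1)|v|^{\alpha-2}$, and
$|v_s|^\alpha\le S_i:=|v_0|^\alpha+|v_1|^\alpha$. Thus $s\mapsto|v_s|^\alpha$
is continuously differentiable and, except at one point at most, its second
derivative is at least $\alpha(\alpha-1)r^2S_i^{1-2/\alpha}$. It follows that
\[
d(\gamma_s,X_i)^\alpha\le(1-s)\,d(x^*,X_i)^\alpha+s\,d(x,X_i)^\alpha
-\frac{\alpha(\alpha-1)}2\,s(1-s)\,r^2S_i^{1-2/\alpha}.
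\]
The average of the $S_i$ is at most $2T^\alpha$. By Jensen's inequality the
average of the $S_i^{1-2/\alpha}$ is therefore at least
$(2T^\alpha)^{1-2/\alpha}\ge T^{\alpha-2}/2$. Averaging over $i$, we obtain
\[
F_m(x^*)-F_m(\gamma_s)\ge s(1-\rho)T^\alpha
+\frac{\alpha-1}4\,s(1-s)\,r^2T^{\alpha-2}.
\]
Since $T^\alpha\ge r^2T^{\alpha-2}/4$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Rescale the metric so that $\sigma_X=1$. Then $F(x^*)\le1$. Put
\[
p=\max\Big\{\frac12-q,\frac1{10}\Big\},\qquad u=\sqrt{2/p},\qquad
\kappa=\frac{\alpha-\rho}4\,u^{\alpha-2}.
\]
By \eqref{eq:vote}, it suffices to show that the block $X_1,\dots,X_m$ is bad
with probability at most $p=2/u^2$. As $T=F_m(x^*)^{1/\alpha}$ satisfies
$T^2\le m^{-1}\sum_id(x^*,X_i)^2$, we have $\PP(T>u)\le1/u^2$.

Let $s\in(0,1/2)$ be so small that $t=\alpha^2s/(2\kappa m)\le1$. Suppose that
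$T\le u$ and that $F_m(x)\le\rho F_m(x^*)$ for some $x$ with $r=d(x,x^*)>R$.
Propositions~\ref{prop:descent} and~\ref{prop:walk} give
\[
\kappa s(1-s)r^2\le F_m(x^*)-F_m(\gamma_s)\le W_t+\frac{\kappa sr^2}2 ,
\]
so that $W_t>\kappa s(1-2s)R^2/2$. By Markov's inequality this has probability
at most $\alpha^2/\{(1-2s)\kappa^2mR^2\}$. Letting $s\to0$, we get
\[
\PP(\text{the block is bad and }T\le u)\le\frac{\alpha^2}{\kappa^2mR^2}.
\]
This is at most $1/u^2$ provided that
$R\ge4\alpha u^{3-\alpha}/\{(\alpha-\rho)\sqrt m\}$. The radius \eqref{eq:R}
meets this requirement, because $u\le2/\sqrt{1-2q}$ and
$u^{2-\alpha}\le20^{1-\alpha/2}\le\tfrac92\cdot4^{1-\alpha}$.
\end{proof}

\subsection{Comparison of constants}

\begin{proof}[Proof of Corollary~\ref{cor:YP}]
We have $e^{-2q^2k}\le\Delta$, $k\le3\max\{\ell,1/3\}$ and $36\sqrt3<64$. In
view of Theorem~\ref{thm:power}, it remains to verify that
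\[
K_\alpha^{1/2}\ge\alpha4^{1-\alpha}\qquad\text{and}\qquad
M_{\alpha,\rho}\le(\alpha-\rho)^\alpha .
\]
Integrating \eqref{eq:var} with respect to $P$ gives
$B_\alpha F(x^*)\le\iint d(x,y)^\alpha\,\mathrm{d}P(x)\,\mathrm{d}P(y)
\le2^\alpha F(x^*)$. Hence $B_\alpha\le2^\alpha$, which is the first
inequality.

For the second, let $(t,\delta)$ satisfy \eqref{eq:adm} and put
$\mu=\delta^{1-\alpha/2}\{t(1-t)\}^{\alpha/2}$. Since $1-t=(1-t)^2+t(1-t)$,
H\"older's inequality gives
$(1+\delta)^{1-\alpha/2}(1-t)^{\alpha/2}\ge(1-t)^\alpha+\mu$. So
\eqref{eq:adm} implies $\mu\le1-\rho t-(1-t)^\alpha$. For every $v>0$,
\[
v^\alpha=v\,e^{(\alpha-1)\log v}\ge v+(\alpha-1)\,v\log v\ge v-\frac{\alpha-1}2 .
\]
Using this first with $v=1-t$ and then with $v=\alpha-\rho$, we conclude that
\[
\mu\le(1-\rho)t+\frac{\alpha-1}2\le(\alpha-\rho)-\frac{\alpha-1}2
\le(\alpha-\rho)^\alpha. \qedhere
\]
\end{proof}

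\begin{thebibliography}{99}

\bibitem{Bac} M. Ba\v{c}\'ak (2014). Computing medians and means in Hadamard
spaces. \emph{SIAM Journal on Optimization} \textbf{24}, 1542--1566.

\bibitem{BLOR} D. Bartl, G. Lugosi, R. I. Oliveira and Z. F. Rico (2025).
Robust, sub-Gaussian mean estimators in metric spaces. arXiv:2509.13606.

\bibitem{BBS} Y. Boukhateb, V.-E. Brunel and A. J. Stromme (2026). Geometry
and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.

\bibitem{BS} V.-E. Brunel and J. Serres (2025). Finite sample bounds for
barycenter estimation in geodesic spaces. arXiv:2502.14069.

\bibitem{CCG} N. Cesa-Bianchi, A. Conconi and C. Gentile (2004). On the
generalization ability of on-line learning algorithms. \emph{IEEE Transactions
on Information Theory} \textbf{50}, 2050--2057.

\bibitem{Esc} P. Escande (2024). On the concentration of the minimizers of
empirical risks. \emph{Journal of Machine Learning Research} \textbf{25}.

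\bibitem{GLLN} A. Goodwin, A. S. Lewis, G. L\'opez-Acedo and A. Nicolae
(2024). Stochastic and incremental subgradient methods for convex optimization
on Hadamard spaces. arXiv:2412.06730.

\bibitem{KPB} J. Kim, J. Park and A. Bhattacharya (2025). Robust estimation in
metric spaces: achieving exponential concentration with a Fr\'echet median.
\emph{AISTATS}, PMLR \textbf{258}. arXiv:2504.14161.

\bibitem{LPRS} T. Le Gouic, Q. Paris, P. Rigollet and A. J. Stromme (2023).
Fast convergence of empirical barycenters in Alexandrov spaces and the
Wasserstein space. \emph{Journal of the European Mathematical Society}
\textbf{25}, 2229--2250.

\bibitem{LM} G. Lugosi and S. Mendelson (2019). Sub-Gaussian estimators of the
mean of a random vector. \emph{The Annals of Statistics} \textbf{47},
783--794.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin (1983). \emph{Problem Complexity
and Method Efficiency in Optimization}. Wiley.

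\bibitem{RS} A. Rakhlin and K. Sridharan (2015). On equivalence of martingale
tail bounds and deterministic regret inequalities. arXiv:1510.03925.

\bibitem{Sch19} C. Sch\"otz (2019). Convergence rates for the generalized
Fr\'echet mean via the quadruple inequality. \emph{Electronic Journal of
Statistics} \textbf{13}, 4280--4345.

\bibitem{Sch25b} C. Sch\"otz (2025). Transformed Fr\'echet means for robust
estimation in Hadamard spaces. arXiv:2511.06933.

\bibitem{Sch26} C. Sch\"otz (2026). Weighted power Fr\'echet means in metric
spaces with curvature bounded above. arXiv:2610.00501.

\bibitem{Stu} K.-T. Sturm (2003). Probability measures on metric spaces of
nonpositive curvature. In \emph{Heat Kernels and Analysis on Manifolds,
Graphs, and Metric Spaces}, Contemporary Mathematics \textbf{338}, 357--390.

\bibitem{YP} H. Yun and B. U. Park (2023). Exponential concentration for
geometric-median-of-means in non-positive curvature spaces. \emph{Bernoulli}
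\textbf{29}. Results are numbered as in arXiv:2211.17155.

\end{thebibliography}
\end{document}
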